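# Learning in Games with Gradient-Variation Interval Regret: The Price of Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single online learner can guarantee regret $\widetilde O(\sqrt{1+V_I})$ on every time interval $I$, where $V_I$ is the gradient variation of its losses. We ask whether all $n$ players of a time-varying smooth convex game can have this guarantee at once. Each player is charged only for changes in its own loss function, and not for the movement of its opponents or for changes in their losses. The answer depends on whether the players may toss coins. We give uncoupled dynamics with private coins that achieve the guarantee with high probability. We then prove that no deterministic uncoupled dynamics can. Up to logarithmic factors, the best deterministic guarantee over $T$ rounds is $2^{\Theta(\min\{n,\sqrt{\log T}\})}\sqrt{1+V_I}$. With at least $\sqrt{\log_2T}$ players, our upper and lower bounds on the additive term both equal $2^{\sqrt{\log_2T}}$, up to one factor of $\log T$. The barrier is specific to interval regret: for static regret, a simple deterministic method suffices.

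## I. Introduction

This paper studies repeated play in a time-varying convex game. In each round $t\in[T]$, each player $i\in[n]$ chooses $x_{i,t}$ from a convex set $\mathcal X_i$ and suffers $f_{i,t}(x_t)$, where $x_t=(x_{1,t},\dots,x_{n,t})$. The loss $f_{i,t}$ is convex and differentiable in $x_i$. The player then observes only
$$g_{i,t}=F_{i,t}(x_t),\qquad F_{i,t}=\nabla_{x_i}f_{i,t}.$$
Dynamics are *uncoupled* if each player's decision depends only on its own past gradients and, possibly, on coin tosses. The *interval regret* of player $i$ on $I=[r,s]$ is
$$\mathrm{Reg}_{i,I}=\sum_{t\in I}f_{i,t}(x_t)-\min_{u\in\mathcal X_i}\sum_{t\in I}f_{i,t}(u,x_{-i,t}).$$

For one learner, Xie, Wang, Zhao and Zhou [1] gave a deterministic algorithm with interval regret $\widetilde O(\sqrt{1+V_I})$, and proposed extending it to games. In a game, the corresponding quantity is the player's *own variation*
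$$V_{i,I}=\sum_{t=r+1}^{s}\sup_x\|F_{i,t}(x)-F_{i,t-1}(x)\|_*^2 .$$
We call dynamics **$(R,B)$-local** if, in every game,
$$\mathrm{Reg}_{i,I}\le R+B\sqrt{V_{i,I}}\qquad\text{for every player } i\text{ and every interval } I.\tag{1}$$
A player whose loss function stays fixed then has regret at most $R$, however often the other players' losses change.

The single-learner theorem does not give (1). Applied to player $i$, it also charges the opponents' movement $\sum_t\max_j\|x_{j,t}-x_{j,t-1}\|^2$. An opponent with interval regret $R$ can be forced to travel a constant distance every $O(R)$ rounds, so this sum can be of order $T/R^2$. That argument therefore stops at $R\approx T^{1/4}$.

We determine what is achievable. Table I compares the results with earlier work.

**Table I.** Individual regret, omitting polynomial factors in $n$ and the dimension. In [19], $P_T$ is the path length of the equilibria and $W_T$ is the total deviation of the payoff matrices from their mean.

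| Work | Setting | Intervals | Guarantee |
|---|---|---|---|
| [1] | one learner | all | $\widetilde O(\sqrt{1+V_I})$ |
| [12] | fixed convex game | $[1,T]$ | $O(\log T)$ |
| [14], [15] | fixed finite game | $[1,T]$ | $O(1)$ |
| [19] | time-varying zero-sum matrix game | $[1,T]$ | $\widetilde O(\sqrt{1+V_T+\min\{P_T,W_T\}})$ |
| **Theorem 1** | time-varying convex game, randomized | all | $\widetilde O(\sqrt{1+V_{i,I}})$ |
| **Theorems 2, 3** | time-varying convex game, deterministic | all | $2^{\Theta(\min\{n,\sqrt{\log T}\})}\,\widetilde O(\sqrt{1+V_{i,I}})$, with a matching lower bound |

Our contributions are as follows.

- **Randomized dynamics achieve the single-learner rate.** With private coins, (1) holds with high probability with $R$ and $B$ polylogarithmic in $T$. The game may be general-sum and chosen adaptively.
- **Randomization is necessary.** All deterministic uncoupled dynamics have $R=\Omega\big(2^{\min\{n,\sqrt{\log_2(T/B^2)}\}}\big)$, although losses are convex and gradients are exact. With only $\sqrt{\log_2T}$ players, this rules out every polylogarithmic guarantee.
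- **The deterministic rate is attained.** One deterministic method has $R=\widetilde O(2^{\sqrt{\log_2T}})$ for any number of players, which matches the constant in the exponent. Another has $R=\widetilde O(2^{O(n)})$.

Section II reviews related work and Section III states the assumptions. Sections IV and V treat randomized and deterministic dynamics. Section VI gives implications and Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Non-Stationary and Problem-Dependent Online Learning

Interval regret was developed in [2], [3] and gradient-variation bounds in [4], [5]. The two were combined in [1].

Our ensemble uses standard parts. Base learners start at different times as in [2]. They are weighted by their learning rates, with a second-order penalty, as in Squint and MetaGrad [6], [7]. They are analyzed in local norms as in [8]. One deterministic method clips gradient differences, in the spirit of [9].

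### B. Fast Learning in Fixed Games

Optimistic methods give static regret $O(T^{1/4})$ in general games [10]. This was improved to polylogarithmic [11] and logarithmic [12], [13] regret, and recently to constant regret in finite games [14], [15]. Tsuchiya [16] proves tight lower bounds for deterministic dynamics in fixed matrix games, in terms of the numbers of actions. These results concern one game and the interval $[1,T]$.

Two ideas in this literature are related to ours. Clairvoyant dynamics [17] use epochs of logarithmic length with geometrically shrinking moves, but bound regret only on a subsequence of the rounds. Alternating play lets two players react while the opponent stands still; see [18] and its references. Here play is simultaneous and every round counts.

### C. Time-Varying Games

Zhang, Zhao, Luo and Zhou [19] bound static individual regret in time-varying zero-sum games. Anagnostides, Panageas, Farina and Sandholm [20] refine these bounds and treat general-sum games through a saddle-point formulation of correlated equilibria. Both works charge for the variation of the whole game, plus a further term such as the drift of its equilibria. We know of no earlier guarantee of the form (1) in general games, and no earlier lower bound for it.

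## III. Preliminaries

### A. Assumptions

Each player has its own norm $\|\cdot\|$, with dual $\|\cdot\|_*$. Players know $n$, the horizon $T\ge2$ and their own index. In the upper bounds, the losses may depend on the history of play. In the lower bounds, they are fixed in advance.

**Assumption 1 (bounded domain).** Each $\mathcal X_i$ is compact and convex, with diameter at most $1$.

**Assumption 2 (bounded and Lipschitz gradients).** For all $i,t,x,y$,
$$\|F_{i,t}(x)\|_*\le1,\qquad\|F_{i,t}(x)-F_{i,t}(y)\|_*\le\max_j\|x_j-y_j\|.$$

The unit constants are a normalization. With diameter $D$, gradient bound $G$ and Lipschitz constant $L$, the term $R$ is multiplied by $\max\{GD,LD^2\}$ and $B$ by $D$.

**Assumption 3 (mirror map).** Each domain $\mathcal X$ has a twice differentiable convex function $\Psi$ on the dual space, with $\Psi(0)=0$, such that:

- (a) $\nabla\Psi(\theta)+\nabla^2\Psi(\theta)v\in\mathcal X$ for all $\theta$ and all $\|v\|_*\le\frac12$;
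- (b) $\Psi(\theta+v)\le\Psi(\theta)+\langle v,\nabla\Psi(\theta)\rangle+\langle v,\nabla^2\Psi(\theta)v\rangle$ for the same $\theta,v$;
- (c) $\langle\theta,u\rangle\le\Psi(\theta)+\rho$ for all $u\in\mathcal X$ and $\|\theta\|_*\le T$.

This assumption only defines the parameter $\rho$. By Lemma 3, one can take $\rho=\ln d$ for the simplex, $\rho=1+\ln T$ for a Euclidean ball of any dimension, and $\rho=O(d\log T)$ for any convex body in $\mathbb R^d$.

### B. Basic Idea: Repaying the Cost of Learning

We divide time into epochs of $N$ rounds. In each epoch a player stays close to an *anchor* chosen by an online ensemble. Updating the ensemble incurs the usual second-order cost, proportional to the squared norm of the epoch's total gradient.

The player repays this cost within the epoch. Once it has seen its gradient, it takes a small step against it. The step earns a first-order gain if the opponents do not move much in the meantime. No stability is needed between epochs, so anchors may move forever.

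The difficulty is that one player's step changes the gradients of the others. They must then repay as well, and none of them knows who else needs to move.

## IV. Our Approach: Randomized Dynamics

### A. Basic Components

We describe one player and drop its index. The parameters are $N$, a bound $A\ge N$, and a learning rate $\eta_0\le1/(16A)$.

*Base algorithm and schedule.* At the start of every epoch, for each $\eta\in\{\eta_02^{-j}:0\le j\le\lceil\log_2T\rceil\}$, we add a base learner $e$ with rate $\eta_e=\eta$, state $\theta_e=0$ and weight $w_e=1$. Each base learner proposes $y_e=\nabla\Psi(\theta_e)$. Write $\Sigma_e=\nabla^2\Psi(\theta_e)$.

*Meta algorithm.* Let $Z_1=\sum_e\eta_ew_e$ and $Z_2=\sum_e\eta_e^2w_e$. The anchor and the local geometry of the epoch are
$$z=\frac1{Z_1}\sum_e\eta_ew_ey_e,\qquad M=\frac1{2Z_2}\sum_e\eta_e^2w_e\big[(y_e-z)(y_e-z)^\top+\Sigma_e\big].\tag{2}$$
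Write $\langle g,v\rangle_M=\langle g,Mv\rangle$, and let $\|\cdot\|_M$ be the associated seminorm.

*Offset rule.* In each round, an offset rule chooses a vector $v_t$ with $\|v_t\|_*\le A$, using the earlier gradients of the epoch. The three methods of Sections IV and V differ only in this rule and its parameters.

### B. Overall Algorithm

**Algorithm 1.** In each epoch:

1. Add the new base learners and compute $z$ and $M$ by (2).
2. In each round $t$, play $x_t=z-(Z_2/Z_1)Mv_t$.
3. At the end, compute $S=\sum_tg_t$, the *cost* $Q=\|S\|_M^2$, the *gain* $\Gamma=\sum_t\langle g_t,v_t\rangle_M$, and the *debt* $\beta=8Q-\Gamma+|\Gamma|/16$.
4. Update $\theta_e\leftarrow\theta_e-\eta_eS$ and $w_e\leftarrow w_e\exp(\Delta_e)$, where
$$\Delta_e=\eta_e\sum_t\langle g_t,x_t-y_e\rangle+\eta_e^2\big(\langle S,\Sigma_eS\rangle-\beta\big).$$

The debt may be negative. Regret depends only on the signed sum of the debts.

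**Lemma 1.** Let $\Lambda_0=\rho+2\ln T$. For any offset rule, Algorithm 1 plays in $\mathcal X$. Within an epoch,
$$\|g\|_M\le\|g\|_*,\qquad\|x_t-z\|\le\eta_0\|v_t\|_M,\qquad\|x_t-x_s\|\le\eta_0\|v_t-v_s\|_M .$$
For every interval $I$,
$$\mathrm{Reg}_I\le2N+\frac{\Lambda_0}{\eta_0}+3\sqrt{\Lambda_0\Big(\sum_{\text{epochs}\,\subseteq I}\beta\Big)_+}.$$

**The random rule.** Set $K=\lceil\log_2T\rceil$, $N=2K$, $q=1/(2n)$, $A=10^4K/q$ and $\eta_0=1/(16A)$. Number the rounds of the epoch $0,\dots,N-1$, and let $a_t=\|g_t\|_M$. Define
$$\tau=\min\{t\in[K]:a_{t-1}>2^{-t}\},\qquad\lambda=2^{-\tau},$$
with $\tau=\infty$ and $\lambda=0$ if there is no such $t$. At round $\tau$, toss a private coin $\omega$ that equals $1$ with probability $q$ and $0$ otherwise. Use
$$v_t=0\quad(t<\tau),\qquad v_t=\omega A\lambda\,g_{\tau-1}/a_{\tau-1}\quad(t\ge\tau).$$

**Theorem 1.** Under Assumptions 1–3, let every player run Algorithm 1 with the random rule. Let $\delta\in(0,1)$ and $\Lambda=\rho+\ln(nT/\delta)$. With probability at least $1-\delta$, for all players $i$ and intervals $I\subseteq[T]$,
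$$\mathrm{Reg}_{i,I}=O\Big(n\Lambda\log T+\sqrt{n\Lambda V_{i,I}\log^3T}\Big).$$

**Remark 1.** If the players share one public coin per round, they can take $q=1/(2K)$. The same proof then replaces the two leading factors of $n$ by $\log T$.

### C. Key Analysis

Players with large gradients move early, and later moves are smaller. This holds whatever their losses are. After a player moves, its opponents therefore cannot change its gradient enough to spoil the gain, which is of order $KA\lambda^2$.

The cost depends on the largest gradient of the epoch, and that could be much larger than $\lambda$. For example, an opponent's move may erase a gradient before the player is allowed to respond to it.

The coins remove this difficulty. At any moment, with probability at least $1/2$, nobody moves again during the epoch. The largest gradient is then comparable in distribution to the last one, as in the maximal inequalities of Lévy and Ottaviani. The last gradient is of order $\lambda$.

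## V. Towards Deterministic Dynamics

### A. A Lower Bound for All Deterministic Dynamics

**Theorem 2.** Let every $\mathcal X_i$ be the Euclidean ball of radius $1/2$ around the origin of $\mathbb R^T$. Suppose deterministic uncoupled dynamics are $(R,B)$-local for all games satisfying Assumption 2, with $R\ge1$ and $1\le B\le\sqrt T$. Then
$$\log_2R\ \ge\ \min\Big\{n,\sqrt{\log_2(T/B^2)}\Big\}-14 .$$

The players may use different algorithms, with unlimited memory and computation.

The proof arranges the players in a chain. Player 1 is driven to a new place every $O(R)$ rounds. Suppose the first $j$ players visit many small regions, each at most $m$ times. We give player $j+1$ a gradient that is nonzero only in those regions, with a sign it cannot know beforehand. To keep its regret small, it must move between its visits to a region. This splits the region, and one part is visited at most $m/2$ times.

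The $j$-th split shrinks the sum of squared radii by a factor of at most about $4^j$. After about $\log_2R$ splits, no region can remain. Hence $\prod_{j\le\log_2R}4^j\approx2^{(\log_2R)^2}$ must be at least about $T/B^2$.

### B. Matching Deterministic Algorithms

**The dyadic rule.** Set $K=\lceil\sqrt{\log_2T}\rceil$, $N=2^K$, $A=480N$ and $\eta_0=1/(16A)$. A *block of level $j$* is a set of rounds $[c2^j,(c+1)2^j)\subseteq[0,N)$ with $c$ an integer. Define
$$\gamma_{K+1}=1,\qquad\gamma_j=\frac{2^j}{2N}\gamma_{j+1}\quad(1\le j\le K),\qquad\gamma_0=0.$$

Each round $t\ge1$ begins the second half of exactly one block. Let $j$ be the level of that block and $t^-$ its first round. Define the clipped gradients
$$h_0=g_0,\qquad h_t=h_{t^-}+\mathrm{clip}_{\gamma_j/2}(g_t-g_{t^-}),$$
where $\mathrm{clip}_c$ scales a vector down to dual norm $c$ if it is longer.

A level-$j$ block with first round $b$ is *active* if $\|h_b\|_M\ge2\gamma_j$. The maximal active blocks are called *cells*. They partition the epoch, because level-0 blocks are always active. In a cell $P$ with first round $b$, use
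$$v_t=40\Big(\sum_{s<b}h_s+8|P|\,h_b\,\mathbf 1[t\text{ is in the second half of }P]\Big).$$
A one-round cell has no second half. The rule is causal, since $v_b$ does not depend on $P$, and $P$ is known once $g_b$ is observed.

The nested halving, with its error of about $2^{-K^2/2}$, resembles concatenated dynamical decoupling in quantum control [21].

**The sweep rule.** Set $K=\lceil\log_2T\rceil$, $N=(K+1)3^n$, $A=240N^2$ and $\eta_0=1/(16NA)$. An epoch has stages $0,\dots,K$. Each stage has one round for each label $\mathbf b\in\{-1,0,1\}^n$, in a fixed order.

Let $\tau$ be the first $s\in[K]$ such that some round $t^*$ of stage $s-1$ has $a_{t^*}>2^{-s}$. Let $\lambda=2^{-\tau}$ and $\bar v=A\lambda g_{t^*}/a_{t^*}$. Player $i$ uses the following offsets:

- before stage $\tau$, zero;
- in stage $\tau$, the offset $\bar v$ at the label of $t^*$, and zero elsewhere;
- after stage $\tau$, the offset $b_i\bar v$ at label $\mathbf b$.

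If there is no such $s$, then $\tau=\infty$, $\lambda=0$ and all offsets are zero.

**Theorem 3.** Under Assumptions 1–3, let every player run Algorithm 1 with the same rule. The dynamics are $(R,B)$-local with:

- (i) $R=O\big(2^{\sqrt{\log_2T}}\Lambda_0\big)$ and $B=O\big(4^{\sqrt{\log_2T}}\sqrt{\Lambda_0}\big)$ for the dyadic rule, for every $n$;
- (ii) $R,B=O(27^n\Lambda_0\log^3T)$ for the sweep rule.

On Euclidean balls $\Lambda_0=O(\log T)$. If $B\le2^{C\sqrt{\log_2T}}$, the square root in Theorem 2 is at least $\sqrt{\log_2T}-2C$. The two theorems therefore give the following characterization.

**Corollary 1.** Consider deterministic uncoupled dynamics on Euclidean balls of arbitrary dimension.

- The smallest achievable $\max\{R,B\}$ is $2^{\Theta(\min\{n,\sqrt{\log T}\})}$, up to polylogarithmic factors in $T$.
- If $n\ge\sqrt{\log_2T}$ and $B$ is restricted to $2^{O(\sqrt{\log T})}$, the smallest achievable $R$ lies between $\Omega\big(2^{\sqrt{\log_2T}}\big)$ and $O\big(2^{\sqrt{\log_2T}}\log T\big)$.

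## VI. Implications and Applications

### A. Robustness and Changing Comparators

Suppose only a set $\mathcal H$ of players follows the random rule. The actions of the others can be absorbed into the adaptive environment. Theorem 1 then holds for $i\in\mathcal H$ with $V_{i,I}$ replaced by
$$2V_{i,I}+2\sum_{t=r+1}^s\max_{j\notin\mathcal H}\|x_{j,t}-x_{j,t-1}\|^2 .$$
In particular, the same algorithm has regret $\widetilde O(\sqrt{|I|})$ against arbitrary opponents. Here and in the next paragraph we suppress $n$ and $\rho$.

Summing Theorem 1 over $k$ intervals gives regret $\widetilde O(k+\sqrt{kV_{i,[1,T]}})$ against every comparator with $k$ constant pieces. In time-varying zero-sum matrix games, Theorem 1 removes the term $\min\{P_T,W_T\}$ from the individual regret bound of [19], and it holds on every interval.

### B. The Barrier Is Specific to Interval Regret

For static regret, a player can spend earlier negative regret on slowing down. This idea comes from cautious optimism [13].

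**Proposition 1.** Under Assumptions 1 and 2 with Euclidean norms, there are deterministic uncoupled dynamics with
$$\mathrm{Reg}_{i,[1,T]}=O\big(\sqrt{V_{i,[1,T]}+n\log T}\big)\quad\text{for every }i.$$

### C. Dependence on the Domain Is Necessary

The single-learner bound of [1] and Proposition 1 are dimension-free on all Euclidean domains. No such version of Theorem 1 exists.

**Proposition 2.** Let $n=2$ and $d\le T$. Let $\mathcal X_1$ be the ball of Theorem 2, and let $\mathcal X_2$ be the cube of Euclidean diameter $1$ in $\mathbb R^d$. Suppose possibly randomized uncoupled dynamics ensure $\mathbb E\,\mathrm{Reg}_{i,I}\le R$ whenever $V_{i,I}=0$, in all games satisfying Assumption 2, with $R\ge1$. Then $R\ge d^{1/4}/200$.

## VII. Conclusions

Gradient-variation interval regret extends to general time-varying games, with each player charged only for its own variation. Polylogarithmic overhead requires randomization, and the deterministic overhead is $2^{\Theta(\min\{n,\sqrt{\log T}\})}$.

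The lower bound uses high dimension, nonlinear losses and time variation. It makes no claim about fixed games, and we do not know whether it extends to time-varying finite games. The base of the exponential in $n$ also remains open. Our algorithms need the constants in Assumptions 1 and 2, and we have not optimized the number of base learners.

## Appendix A. Proofs for Section IV

### A. Proof of Lemma 1

*Norms.* Apply Assumption 3(a) to $\pm v$ with $\|v\|_*=\frac12$. The diameter bound and homogeneity give $\|\Sigma_ev\|\le\|v\|_*$ for all $v$. Since $y_e,z\in\mathcal X$, (2) gives $\|g\|_M\le\|g\|_*$. It follows that
$$\|Mv\|=\sup_{\|g\|_*\le1}\langle g,v\rangle_M\le\|v\|_M .$$
The movement bounds follow because $\bar\eta:=Z_2/Z_1\le\eta_0$.

*Feasibility.* Let $p_e=\eta_ew_e/Z_1$, so that $\sum_ep_e(y_e-z)=0$. Then
$$x_t=\tfrac12\sum_ep_e\Big[z+\big(\tfrac12-\eta_e\langle v_t,y_e-z\rangle\big)(y_e-z)\Big]+\tfrac12\sum_ep_e\big[y_e-\eta_e\Sigma_ev_t\big].$$
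Since $\eta_e\|v_t\|_*\le1/16$, each first bracket lies on the segment from $z$ to $y_e$. Each second bracket lies in $\mathcal X$ by Assumption 3(a).

*The update does not increase the total weight.* Let $\alpha_e=\langle S,z-y_e\rangle$ and $s_e=\langle S,\Sigma_eS\rangle$. Then
$$\Delta_e=\eta_e(\alpha_e-\bar\eta\Gamma)+\eta_e^2(s_e-\beta),\qquad\sum_ew_e\eta_e\alpha_e=0,\qquad\sum_ew_e\eta_e^2(\alpha_e^2+s_e)=2Z_2Q.$$
Each of $|\alpha_e|$, $\sqrt{s_e}$, $\sqrt Q$ and $\sqrt{|\Gamma|}$ is at most $A\le1/(16\eta_0)$. Also $|\beta|\le8Q+\frac{17}{16}|\Gamma|$. Hence
$$|\Delta_e|\le\eta_e\Big(|\alpha_e|+\tfrac1{16}\sqrt{s_e}+\tfrac12\sqrt Q+\tfrac{33}{16}\eta_0|\Gamma|\Big)\le1 .$$
Apply Cauchy–Schwarz with weights $3,2,2,16$. Since $\frac13+\frac1{512}+\frac18+\frac{1089}{4096}<1$ and $16\eta_0^2\Gamma^2\le|\Gamma|/16$,
$$\Delta_e^2\le\eta_e^2\big(3\alpha_e^2+2s_e+2Q+|\Gamma|/16\big).$$
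Using $\exp(x)\le1+x+x^2$ for $|x|\le1$,
$$\sum_ew_e(\exp(\Delta_e)-1)\le Z_2\big(-\Gamma-\beta+6Q+2Q+|\Gamma|/16\big)=0.$$
At most $T^2$ base learners are ever created, so every weight stays at most $T^2$.

*Regret.* Consider consecutive complete epochs, and the base learner with rate $\eta$ created in the first of them. Sum $\Delta_e$ over these epochs. Assumptions 3(b) and 3(c) give, for every $u\in\mathcal X$,
$$2\ln T\ge\eta\sum_t\langle g_t,x_t\rangle+\Psi\Big(-\eta\sum_tg_t\Big)-\eta^2\sum\beta\ge\eta\sum_t\langle g_t,x_t-u\rangle-\rho-\eta^2\sum\beta .$$
By convexity, the regret on these epochs is at most $\Lambda_0/\eta+\eta\mathcal B$, where $\mathcal B=(\sum\beta)_+$.

Let $\eta^*=\sqrt{\Lambda_0/\mathcal B}$. If $\eta^*\ge\eta_0$, choose $\eta=\eta_0$. Otherwise, $\eta_0^2\mathcal B\le T$ gives $\eta^*\ge\eta_0/\sqrt T$, so some available rate lies in $(\eta^*/2,\eta^*]$. In both cases the regret is at most $\Lambda_0/\eta_0+3\sqrt{\Lambda_0\mathcal B}$. The two partial epochs at the ends of $I$ add at most $2N$. ∎

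### B. Two Facts Used for Every Rule

Fix a player and an epoch. Let
$$\xi_t=\sup_x\|F_t(x)-F_{t-1}(x)\|_*,\qquad\zeta=\sum_{t=1}^{N-1}\xi_t,\qquad a_*=\max_ta_t .$$
For rounds $s,t$ of the epoch, Assumption 2 and Cauchy–Schwarz give
$$\|g_t-g_s\|_*\le\max_j\|x_{j,t}-x_{j,s}\|+\zeta,\qquad\sum_{\text{epochs}\,\subseteq I}\zeta^2\le NV_I.\tag{3}$$
The function $\Gamma\mapsto-\Gamma+|\Gamma|/16$ is decreasing. Hence, for $\Gamma_+,\Gamma_-\ge0$,
$$\Gamma\ge\Gamma_+-\Gamma_-\quad\Longrightarrow\quad\beta\le8Q-\tfrac{15}{16}\Gamma_++\tfrac{17}{16}\Gamma_- .\tag{4}$$

### C. Proof of Theorem 1

Every player moves at most once within an epoch. By Lemma 1, a move at round $t$ has length at most $2^{-t}/16$. So (3) gives
$$\|g_t-g_s\|_M\le2^{-s-1}/16+\zeta\qquad(s\le t).\tag{5}$$

*Gain.* Set $\omega=0$ if $\tau=\infty$. If $\omega=1$ and $t\ge\tau$, then (5) with $s=\tau-1$ gives
$$\langle g_t,v_t\rangle_M\ge A\lambda\big(\tfrac{15}{16}\lambda-\zeta\big)\ge A\big(\tfrac12\lambda^2-\zeta^2\big).$$
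There are between $K$ and $2K$ such rounds. Since $Q\le4K^2a_*^2$, (4) yields
$$\beta\le32K^2a_*^2-\tfrac{15}{32}KA\,\omega\lambda^2+\tfrac{17}8KA\zeta^2.\tag{6}$$

*The last gradient.* We have
$$a_{N-1}\le3\lambda+2^{1-K}+\zeta.\tag{7}$$
For $\tau=1$ this holds because $a_{N-1}\le1=2\lambda$. For $2\le\tau\le K$, use $a_{\tau-2}\le2\lambda$ and (5). For $\tau=\infty$, use $a_{K-1}\le2^{-K}$ and (5).

*The largest gradient.* Condition on the history before the epoch. Let $\bar\zeta=\min\{\zeta,1\}$ and $H=3\lambda+2^{1-K}+2\bar\zeta$.

Fix $\epsilon\in(0,1)$, and let $\sigma$ be the first round with $a_\sigma>\epsilon$, if there is one. Each player tosses at most one coin per epoch. Given the history through round $\sigma$, the probability that no later coin of the epoch equals $1$ is therefore at least $1-nq=\frac12$.

In that event all players stand still, so $\epsilon<a_\sigma\le a_{N-1}+\zeta$. Then $H>\epsilon$, by (7) if $\zeta\le1$ and trivially otherwise. Thus
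$$\Pr(a_*>\epsilon)\le2\Pr(H>\epsilon).$$
Integrate against $2\epsilon\,d\epsilon$ and apply Cauchy–Schwarz:
$$\mathbb E\,a_*^2\le2\,\mathbb EH^2\le34\,\mathbb E\big(\lambda^2+4^{-K}+\bar\zeta^2\big)=\frac{34}q\,\mathbb EY,$$
where $Y=\omega\lambda^2+q(4^{-K}+\bar\zeta^2)$. The equality holds because $\lambda$ is determined before the coin is tossed.

*Concentration.* Both $a_*^2$ and $Y$ lie in $[0,1]$. Apply Lemma 4 to both, with $\iota=\ln(2nT^2/\delta)$, and take a union bound over players and ranges of epochs. With probability at least $1-\delta$, on every range,
$$\sum a_*^2\le\frac{136}q\sum Y+\frac{137}q\,\iota .$$
Substitute this into (6). The total coefficient of $\sum\omega\lambda^2$ is negative, because $32\cdot136<\frac{15}{32}\cdot10^4$. By (3) and $T4^{-K}\le1$,
$$\sum_{\text{epochs}\,\subseteq I}\beta=O\big(nK^2\iota+nK^3V_{i,I}\big).$$
Lemma 1, with $1/\eta_0=O(nK)$, completes the proof. ∎

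## Appendix B. Proof of Theorem 2

Set
$$N=\lceil32R\rceil,\qquad\ell=\lceil512B^2\rceil,\qquad m_j=3N\,2^{1-j},\qquad k=\lfloor\log_2(3N)\rfloor+1 .$$
Then $m_k\ge1>m_{k+1}$ and $k\le\log_2R+8$. If $n\le k$ the theorem holds, so assume $n\ge k+1$.

The loss of player $j$ will depend only on players $1,\dots,j$. Once their losses are fixed, their trajectory is determined and does not depend on later players. Players beyond $k+1$ have zero loss. Let $\mathbf e_1,\mathbf e_2,\dots$ be the standard basis.

### A. The First Player

Cut time into blocks of $N$ rounds. In block $b$, give player 1 the loss $\frac12\|x_1-\mathbf e_b/2\|^2$.

Its variation within a block is zero, so its regret there is at most $R\le N/32$. In each complete block it therefore plays some point within $1/4$ of $\mathbf e_b/2$. The open balls of radius $1/10$ around these points are disjoint, because $1/\sqrt2-1/2>1/5$.

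Group the blocks into $\lfloor T/(9\ell N)\rfloor$ *slots* of $9\ell$ consecutive blocks. In slot $a$, consider the $3\ell$ balls that come from its middle third. One of them is visited at most $3N$ times during the slot. Let $t_a$ be the round that defines its center.

The first third of the slot consists of $3N$ stretches of $\ell$ rounds, and contains fewer than $3N$ visits to this ball. So one of these stretches contains no visit. The same holds in the last third.

Let $\chi_a(t)$ start at $0$, rise by $1/\ell$ in each round of the first empty stretch, and fall by $1/\ell$ in each round of the second. It vanishes outside slot $a$ and in the slot's last round. It satisfies
$$\sum_t(\chi_a(t)-\chi_a(t-1))^2=2/\ell .$$

### B. Key Lemma

Suppose the first $j$ losses are fixed. Write $y_t=(x_{1,t},\dots,x_{j,t})$, and measure distance by the maximum over these players.

A *level-$j$ family* assigns to each slot $a$ a round $t_a$ with $\chi_a(t_a)>0$ and a radius $r_a\in[0,1/10]$. We require that
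$$C_a=\{t:\chi_a(t)>0,\ \|y_t-y_{t_a}\|<r_a\}$$
has at most $m_j$ elements, all with $\chi_a(t)=1$. The *energy* of the family is $E_j=\sum_ar_a^2$.

The construction above gives a level-1 family with $E_1=\frac1{100}\lfloor T/(9\ell N)\rfloor$.

**Lemma 2.** Given a level-$j$ family with $j\le k$, there are losses for player $j+1$ and a level-$(j+1)$ family with
$$E_{j+1}+1\ge2^{-2j-9}(E_j+1).$$

*Proof.* Write $m=m_j\ge1$. Slots of radius zero keep radius zero. We divide the others into two kinds.

*Step 1: split and tight slots.* For $t\in C_a$ with $\|y_t-y_{t_a}\|\le\frac34r_a$, let
$$C_a(t)=\{s:\chi_a(s)>0,\ \|y_s-y_t\|<r_a/8\}\subseteq C_a .$$
Call the slot *split* if some such $t$ has $|C_a(t)|\le m/2$. Its new center is $t$ and its new radius is $r_a/8$. This is valid whatever player $j+1$ does, since adding a player can only increase distances.

Otherwise call the slot *tight*. Every such $C_a(t)$ then intersects $C_a(t_a)$, which forces $\|y_t-y_{t_a}\|<r_a/4$. Hence the set
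$$D_a=\{t\in C_a:\|y_t-y_{t_a}\|<r_a/4\}$$
satisfies $m/2<|D_a|\le m$. Every other round with $\chi_a(t)>0$ is at distance more than $\frac34r_a$ from $y_{t_a}$.

*Step 2: the loss.* For a tight slot, put $c_a=r_a/2$ and
$$\phi_{a,t}(y)=\chi_a(t)\min\big\{c_a,\ (\tfrac34r_a-\|y-y_{t_a}\|)_+\big\}.$$
Along the trajectory, $\phi_{a,t}(y_t)=c_a\mathbf 1[t\in D_a]$.

Write $x$ for the action of player $j+1$. During a tight slot $a$, give it the loss
$$f_t(x,y)=-\int_0^{\sigma_a\langle\mathbf e_a,x\rangle}\min\{\phi_{a,t}(y),\,(2c_a-w)_+\}\,dw,$$
with a sign $\sigma_a$ chosen below. At all other times its loss is zero.

The integrand is nonincreasing in $w$, so the loss is convex in $x$. Its gradient is
$$-\sigma_a\mathbf e_a\min\{\phi_{a,t}(y),\,(2c_a-\sigma_a\langle\mathbf e_a,x\rangle)_+\},$$
which satisfies Assumption 2. A tight slot contributes at most $2c_a^2/\ell$ to the player's variation.

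*Step 3: movement splits a tight slot.* Choose the signs in temporal order. Before the first round of $D_a$, the player sees only zero gradients in slot $a$. Its action in that round therefore does not depend on $\sigma_a$. Choose $\sigma_a$ so that $\sigma_a\langle\mathbf e_a,x_t\rangle\le0$ in that round. Let
$$p_a=\min\Big\{2c_a,\ \max_{t\in D_a}(\sigma_a\langle\mathbf e_a,x_t\rangle)_+\Big\}.$$
The player's total loss in the slot is at least $-mc_ap_a$.

If $p_a>0$, two rounds of $D_a$ have actions $x_t$ at least $p_a$ apart. Consider the open balls of radius $p_a/2\le r_a/2$ around the two joint profiles. They are disjoint, and every round with $\chi_a(t)>0$ in either ball belongs to $C_a$. One of them thus contains at most $m/2$ such rounds. We may therefore give every tight slot the new radius $p_a/2$.

*Step 4: the player must move.* Scan the slots in order. Close an interval as soon as the sum $W=\sum c_a^2$ over its tight slots reaches $4^{j-1}$, and then start a new one. Each closed interval has $4^{j-1}\le W\le2\cdot4^{j-1}$.

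On a closed interval use the comparator
$$u=\frac1{2\sqrt W}\sum_a\sigma_ac_a\mathbf e_a,\qquad\|u\|=\tfrac12 .$$
Since $0\le\sigma_a\langle\mathbf e_a,u\rangle\le c_a$, its loss in each round of $D_a$ is $-c_a^2/(2\sqrt W)$. Its total loss is therefore at most $-m\sqrt W/4$. By Cauchy–Schwarz and (1),
$$m\sqrt W\Big(\frac14-\sqrt{\textstyle\sum_ap_a^2}\Big)\le R+B\sqrt{2W/\ell}\le\frac{m\sqrt W}8 .$$
The last step uses $m\sqrt W\ge3N\ge96R$, together with $\ell\ge512B^2$ and $m\ge1$. So $\sum_ap_a^2\ge1/64$, and each closed interval contributes at least $1/256$ to $E_{j+1}$.

*Step 5: counting.* Write $E_j=E^{\rm split}+E^{\rm tight}$. The sum of $c_a^2$ over all tight slots is $E^{\rm tight}/4$. So there are at least $E^{\rm tight}/(2\cdot4^j)-\frac12$ closed intervals, and
$$E_{j+1}\ge\frac{E^{\rm split}}{64}+\frac{E^{\rm tight}}{512\cdot4^j}-\frac1{512}\ge2^{-2j-9}E_j-\frac1{512}.$$
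This implies the claim. ∎

### C. Completing the Proof

If $r_a>0$ then $t_a\in C_a$. Since $m_{k+1}<1$, every level-$(k+1)$ family has energy zero. Applying Lemma 2 for $j=1,\dots,k$ gives $E_1+1\le2^{k^2+10k}$.

Using $N\le2^k/3$ and $\ell\le513B^2$,
$$T\le900\,\ell N(E_1+1)\le B^2\,2^{k^2+11k+18}\le B^2\,2^{(k+6)^2}.$$
Therefore $\log_2R\ge k-8\ge\sqrt{\log_2(T/B^2)}-14$. ∎

## Appendix C. Proof of Theorem 3

### A. The Dyadic Rule

We have $\gamma_j\le\gamma_{j+1}/2$ and $\gamma_1^2=2^{-K(K+1)}\le1/T$.

*Clipped gradients.* Let $t$ lie in a level-$j$ block with first round $b$. Iterating $t\mapsto t^-$ reaches $b$ through distinct levels, all at most $j$. Hence
$$\|h_t-h_b\|_*\le\sum_{l\le j}\gamma_l/2\le\gamma_j.\tag{8}$$
In particular $\|h_t\|_*\le3/2$, and so $\|v_t\|_*\le40\cdot8N\cdot\frac32=A$.

If a level-$j$ block is a union of cells, then throughout that block
$$\|h_t\|_M\le3\gamma_{j+1}.\tag{9}$$
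For $j=K$ this is immediate. For $j<K$, the parent block is not active, and (9) follows from (8) applied to the parent.

*Movement.* Consider a block of level $j\ge1$ with first round $b$. If it is a proper subset of a cell, the offset is constant on it. Otherwise it is a union of cells, and (9) gives
$$\|v_t-v_b\|_M\le40\cdot8\cdot2^j\cdot3\gamma_{j+1}=1920N\gamma_j .$$
Since $\eta_0=1/(7680N)$, in both cases $\|x_t-x_b\|\le\gamma_j/4$. This holds for every player, whatever its losses.

It follows that $\|g_t-g_{t^-}\|_*\le\gamma_j/4+\sum_{t^-<s\le t}\xi_s$. Clipping thus changes this difference by at most $\sum_{t^-<s\le t}\xi_s$. Summing along the path from $t$ to $0$ gives
$$\|g_t-h_t\|_*\le\zeta.\tag{10}$$

*Gain.* For a cell $P$ with first round $b$, let $\pi_P=|P|\,\|h_b\|_M$ and $h_P=\sum_{t\in P}h_t$. Let $P^+$ be its second half, and put $\Pi=\sum_P\pi_P^2$. Expanding the square gives
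$$\frac1{40}\sum_t\langle h_t,v_t\rangle_M=\frac12\Big\|\sum_th_t\Big\|_M^2+\sum_P\Big(8|P|\sum_{t\in P^+}\langle h_t,h_b\rangle_M-\frac12\|h_P\|_M^2\Big).$$
Within a cell, $\|h_t-h_b\|_M\le\frac12\|h_b\|_M$ by (8). A cell with $|P|\ge2$ therefore contributes at least $2\pi_P^2-\frac98\pi_P^2\ge\frac12\pi_P^2$. A one-round cell contributes $-\frac12\pi_P^2\ge\frac12\pi_P^2-9\gamma_1^2$, by (9).

Also $\|v_t\|_M/40\le8\sum_P\pi_P\le8\sqrt{N\Pi}$. By (10), replacing $h_t$ by $g_t$ on the left loses at most
$$8N\zeta\sqrt{N\Pi}\le\tfrac12\Pi+32N^3\zeta^2 .$$
Finally, $\|\sum_th_t\|_M^2\ge\frac12Q-N^2\zeta^2$. Together these give
$$\Gamma\ge10Q-40\big(33N^3\zeta^2+9N\gamma_1^2\big).$$

By (3) and (4), the debts in $I$ sum to at most $O(N^4V_I+1)$. Lemma 1 gives
$$\mathrm{Reg}_I=O\big(N\Lambda_0+N^2\sqrt{\Lambda_0V_I}\big).$$
Since $N\le2\cdot2^{\sqrt{\log_2T}}$, this proves (i). ∎

### B. The Sweep Rule

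Let $\epsilon=\eta_0A=1/(16N)$, and let $\tau_j$ be the value of $\tau$ for player $j$. That player always stays within $\epsilon2^{-\tau_j}$ of its anchor.

Call two rounds *$s$-equivalent* if every player with $\tau_j<s$ has the same offset in both. By (3), the gradients of $s$-equivalent rounds differ by at most $2\epsilon2^{-s}+\zeta$.

*Cost.* Every round is $s$-equivalent to some round of stage $s$. Indeed, the offsets of player $j$ always lie in $\{0,\pm\bar v_j\}$, and stage $s$ runs through all combinations for the players with $\tau_j<s$.

Use $s=\tau-2$ if $2\le\tau\le K$, and $s=K-1$ if $\tau=\infty$. All rounds of that stage have $a_t\le2^{-s-1}$, so
$$a_*\le3\lambda+2^{1-K}+\zeta .$$
This also holds trivially for $\tau=1$. By Cauchy–Schwarz,
$$8Q\le112N^2(\lambda^2+4^{-K}+\zeta^2).$$

*Gain.* Suppose $\tau\le K$. The round of stage $\tau$ with offset $\bar v$ is $(\tau-1)$-equivalent to $t^*$. It contributes at least $A\lambda(\lambda-4\epsilon\lambda-\zeta)$ to $\Gamma$.

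In each later stage, pair the labels that differ only in the sign of $b_i\neq0$. The two rounds of a pair are $\tau$-equivalent and have opposite offsets. Together they contribute at least $-A\lambda(2\epsilon\lambda+\zeta)$. There are at most $N$ contributions in all, so
$$\Gamma\ge A\lambda^2-NA\lambda(4\epsilon\lambda+\zeta)\ge A\big(\tfrac12\lambda^2-N^2\zeta^2\big).$$
This also holds when $\tau=\infty$.

Since $\frac{15}{32}A\ge112N^2$, (4) gives $\beta\le O(N^4\zeta^2+N^24^{-K})$. By (3) and Lemma 1,
$$\mathrm{Reg}_I=O\big(N^3\Lambda_0+\sqrt{N^5\Lambda_0V_I}\big),$$
which proves (ii). ∎

## Appendix D. Proofs for Section VI

### A. Proof of Proposition 1

Each player works in phases $k=0,1,\dots$. In phase $k$ it runs optimistic gradient descent with step $\eta=2^{-k}$:
$$x_t=\Pi_{\mathcal X}[\hat x_t-\eta g_{t-1}],\qquad\hat x_{t+1}=\Pi_{\mathcal X}[\hat x_t-\eta g_t],\qquad g_0=0 .$$
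Let $U_k=\sum\|g_t-g_{t-1}\|^2$ over the phase, and let $P_k=\sum\|x_t-x_{t-1}\|^2$ over consecutive rounds within it. By [5, Theorem 1], the regret of the phase against any fixed point is at most
$$\frac1{2\eta}+\eta U_k-\frac{P_k}{4\eta}.$$

End the phase as soon as $U_k\ge4^k$ or $P_k\ge48$. Then $U_k\le5\cdot4^k$, so the regret of the phase is at most $2^k(6-P_k/4)$.

Charge the term $6\cdot2^{k+1}$ of phase $k+1$ to phase $k$. If $P_k\ge48$, it is cancelled. Otherwise $2^k\le\sqrt U$, where $U=\sum_kU_k$. Summing the geometric series, the total regret is at most $6+24\sqrt U$.

Within a phase, $\|x_t-x_{t-1}\|\le3\eta$ and $\|g_t-g_{t-1}\|\le2$. So phase $k$ can end only if $4^k\le4T$. There are thus $O(\log T)$ phases, and every player's total squared movement is $O(\log T)$. Assumption 2 gives $U=O(V_{i,[1,T]}+n\log T)$. ∎

### B. Proof of Proposition 2

Write $\mathcal X_2=[-h,h]^d$ with $h=1/(2\sqrt d)$, and let $N=\lceil32R\rceil\le33R$. If $d<4N$ the claim is immediate. Otherwise use only the first $T'=N\lfloor d/(4N)\rfloor\ge d/8$ rounds.

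In the $b$-th block of $N$ rounds, give player 1 the loss $-\langle\mathbf e_b,x_1\rangle$. By Markov's inequality, with probability at least $\frac12$ it reaches $\langle\mathbf e_b,x_1\rangle\ge7/16$ during the block.

For each $b$, divide $[3/8,7/16]$ into $4N$ segments of width $w=1/(64N)$. This gives $4T'\le d$ segments in total. For a segment $c$ of block $b$ with left endpoint $l_c$, let
$$\psi_c(x_1)=\min\{w,(\langle\mathbf e_b,x_1\rangle-l_c)_+\}.$$
Give player 2 the fixed loss $\sum_c\sigma_c\psi_c(x_1)\,x_{2,c}$, with independent uniform signs $\sigma_c$. The map $(\psi_c)_c$ is 1-Lipschitz and vanishes at the origin, so Assumption 2 holds. Player 1's trajectory does not depend on the signs.

In expectation, at least $2T'$ segments have $\psi_c=w$ in some round. At most one coordinate of $x_1$ exceeds $3/8$ in any round, so at most $T'$ segments ever have $0<\psi_c<w$. In expectation, therefore, at least $T'$ segments have $\psi_c=w$ in the first round in which $\psi_c\neq0$. In that round, player 2's action is independent of $\sigma_c$.

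Against the comparator $u_c=-h\sigma_c$, the regret is a sum of nonnegative terms $\psi_c\cdot(\sigma_cx_{2,c}+h)$. Each of these first rounds contributes $wh$ in expectation. So for some choice of signs,
$$R\ge T'wh\ge\frac{\sqrt d}{1024N}\ge\frac{\sqrt d}{33792R},$$
which gives $R\ge d^{1/4}/200$. ∎

## Appendix E. Supporting Lemmas

**Lemma 3.** Assumption 3 holds with $\rho=\ln d$ for the simplex in $\mathbb R^d$ with the norm $\frac12\|\cdot\|_1$. It holds with $\rho=1+\nu\ln T$ for a convex body of diameter at most $1$ with a $\nu$-self-concordant barrier. One can take $\nu=1$ for a Euclidean ball, and $\nu=O(d)$ in general [23].

*Proof.* For the simplex, take $\Psi(\theta)=\ln(\frac1d\sum_a\exp\theta_a)$ and let $p=\nabla\Psi(\theta)$. The point in (a) has coordinates $p_a(1+v_a-\langle v,p\rangle)$, which are nonnegative and sum to one. Part (b) follows from $\exp(x)\le1+x+x^2$ for $|x|\le1$. Part (c) is immediate.

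For a barrier $\psi$ with minimum value $0$ at $y_0$, take its convex conjugate $\Psi=\psi^*$. Write $|v|=\langle v,\nabla^2\Psi(\theta)v\rangle^{1/2}$. We use three standard facts [22, Chapter 5]:

- the Dikin ellipsoid $\{\nabla\Psi(\theta)+\nabla^2\Psi(\theta)v:|v|\le1\}$ lies in $\mathcal X$;
- $\Psi(\theta+v)\le\Psi(\theta)+\langle v,\nabla\Psi(\theta)\rangle-|v|-\ln(1-|v|)$ for $|v|<1$;
- $\psi(y_0+\alpha(u-y_0))\le-\nu\ln(1-\alpha)$ for $u\in\mathcal X$ and $\alpha\in[0,1)$.

The ellipsoid has width $2|v|$ in direction $v$, so $|v|\le\|v\|_*/2$. This gives (a). It also gives (b), because $-x-\ln(1-x)\le x^2$ on $[0,\frac12]$. For (c), use $\Psi(\theta)\ge\langle\theta,u'\rangle-\psi(u')$ at $u'=y_0+(1-1/T)(u-y_0)$. ∎

**Lemma 4.** Let $U_1,\dots,U_m\in[0,1]$ be adapted to a filtration, and let $\mu_k$ be the conditional mean of $U_k$ given the past. Each of the inequalities
$$\sum_kU_k\le2\sum_k\mu_k+\iota,\qquad\sum_k\mu_k\le2\sum_kU_k+2\iota$$
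holds with probability at least $1-\exp(-\iota)$.

*Proof.* On $[0,1]$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$. Hence $\exp(\sum_k(U_k-2\mu_k))$ and $\exp(\sum_k(\mu_k/2-U_k))$ have expectation at most one. Apply Markov's inequality. ∎
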